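# Dimension-Free Wasserstein Barycenter Consensus for Graph Size Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) are often trained on small graphs and used on large ones. The Wasserstein barycenter matching (WBM) layer of Chu et al. (2023) forms a consensus over many graphs in order to free the convergence rate from the latent dimension, but its rate still deteriorates with the embedding dimension. We show that a corrected consensus removes both dimensions from the exponent, and we determine how many graphs this takes. Suppose that node embeddings have positive $\alpha$-Hölder densities. For independent embeddings and $n\ge e^N$ graphs of $N$ nodes, the minimax error for the barycenter has order exactly $N^{-(1+\alpha)}$ in every dimension. This was known only on the line. For the correlated embeddings of a Lipschitz MPNN on an arbitrary latent space, the barycenter and the large-graph risk can be recovered to within $N^{-1+o(1)}$, and this exponent is optimal. For $n=\exp(N^\kappa)$, we find the minimax exponent of the barycenter for every $\kappa\in(0,1]$. The main tool is a Jackson theorem for optimal transport: in any dimension, the Brenier map is within $O(K^{-(1+\alpha)})$ of a polynomial of degree $K$ in the target measure.

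## 1. Introduction

A graph classifier is size generalizable when what it learns from small graphs remains valid on large ones. In a graphon model, this property is measured by the rate at which the error decays with the training size $N$. Maskey et al. (2022) obtained a rate that deteriorates with the dimension $D_\chi$ of the latent space.

Chu et al. (2023) proposed to let many graphs correct one another. They view a graph as the distribution of its node embeddings and summarize each class by a Wasserstein barycenter. The exponent they state involves the embedding dimension $d=F_L$ in place of $D_\chi$. This leaves a basic question open. *Can a consensus over small graphs remove the dimension altogether, and at what price?*

There are reasons to doubt it. The empirical barycenter has error at least of order $N^{-2/d}$, however many graphs are used. Even infinitely many graphs do not determine the population of embedding distributions more accurately than $N^{-(1+\alpha)/d}$ (Prop. 4.1).

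We show that the barycenter of this population is nevertheless determined at a rate whose exponent does not involve any dimension. Our contributions are the following.

- We prove a polynomial approximation theorem for Brenier maps with the optimal exponent $1+\alpha$ in every dimension (Thm. 4.3). It gives the exact order $N^{-(1+\alpha)}$ for the best consensus over independent embeddings (Thm. 4.4).
- We determine the trade-off between the size and the number of graphs, with and without correlations across nodes (Thm. 4.5).
- We show that $N$-node graphs determine the large-graph risk of an MPNN with a WBM layer to within $N^{-1+o(1)}$, and no better than $c/N$ (Thm. 4.6).

These results concern statistical limits. In high dimension the required number of graphs is enormous, and our lower bounds show that every method needs that many.

## 2. Related Work

**Size generalization of MPNNs.** Keriven et al. (2020), Maskey et al. (2022), Cordonnier et al. (2024), Levin et al. (2025) and Levin & Chandrasekaran (2026) bound the difference between a network on a sampled graph and its limit. Tahmasebi & Weber (2026) study rates in the number of graphs under source conditions on the target. We allow any procedure that reads small graphs, and we consider a readout that solves a continuous transport problem.

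**Estimation of barycenters.** Barycenters were introduced by Agueh & Carlier (2011). Le Gouic et al. (2022) obtain parametric rates when the measures are fully observed. For sampled measures, Portales et al. (2025) treat barycenters with finite support, and Li et al. (2026) exploit smoothness. Reconstructing one $\alpha$-smooth measure from $N$ points costs $N^{-(1+\alpha)/(2\alpha+d)}$ for $d\ge3$ (Niles-Weed & Berthet, 2022).

On the line, Bigot et al. (2018) asked for the optimal dependence on $N$, and Peng et al. (2026) showed that the barycenter is not identifiable for fixed $N$. The closest work is that of Bourarach et al. (2026). For positive Hölder densities on an interval, they prove the minimax rate
$$n^{-1/2}+N^{-(1+\alpha)}+(N\log 2n)^{-(1+\alpha)/2}.$$
Their estimator uses quantile functions and order statistics, which have no counterpart for $d\ge2$. We show that the middle term persists in all dimensions while the last one changes.

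**Techniques.** Polynomial approximation for upper bounds and moment matching for lower bounds go back to Lepski et al. (1999). Our lower bound in Appx. E.2 adapts the binomial-mixture bound of Vinayak et al. (2019). The decomposition into accuracy levels follows multilevel Monte Carlo (Giles, 2008), especially its quantum version for nested expectations (Blanchet et al., 2025). Newton iteration with smoothing is the Nash–Moser method (Moser, 1966), and Loeper & Rapetti (2005) applied Newton's method to the periodic Monge–Ampère equation. Stochastic and Sobolev gradient methods for barycenters appear in Chewi et al. (2020) and Kim et al. (2025). The new step here is to control the polynomial degree along the Newton iteration.

## 3. Preliminaries

We first recall the random graph model and the limit of an MPNN.

**Definition 3.1** (graphon random graph model, Keriven et al. (2020))**.** A model $\theta=(\chi,\mu,\mathcal A,f)$ consists of a probability space, a symmetric measurable kernel $\mathcal A:\chi^2\to[0,1]$ and a measurable signal $f:\chi\to\mathbb R^F$. An $N$-node graph has weights $\mathcal A(X_i,X_j)$ and signals $f(X_i)$, where the unobserved $X_1,\dots,X_N$ are i.i.d. with law $\mu$.

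No metric or dimension is imposed on $\chi$.

**Definition 3.2** (graphon MPNN and embedding law)**.** Given message functions $\Phi^{(l)}$ and update functions $\Psi^{(l)}$, set $f^{(0)}=f$ and
$$f^{(l)}(x)=\Psi^{(l)}\left(f^{(l-1)}(x),\ \frac{\int\mathcal A(x,x')\,\Phi^{(l)}(f^{(l-1)}(x),f^{(l-1)}(x'))\,d\mu(x')}{\int\mathcal A(x,x')\,d\mu(x')}\right).\tag{1}$$
The *embedding law* of $\theta$ is $\nu=f^{(L)}_\#\mu$. Its dimension is $d=F_L\ge2$.

We read embeddings in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Remark A.2 transfers the results to a Euclidean cube. For $\alpha>0$ and $M>1$, let $\mathcal D=\mathcal D(M)$ be the set of probability densities with $\|\nu\|_{C^\alpha}\le M$ and $\nu\ge1/M$. For $\rho,\nu\in\mathcal D$, we write the optimal transport map from $\rho$ to $\nu$ as $\mathrm{id}+\mathcal T(\rho,\nu)$.

**Definition 3.3** (barycenter)**.** For a random $\nu\in\mathcal D$, define
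$$b=\arg\min_{\rho\in\mathcal D}\ \mathbb E\,\mathcal W_2^2(\rho,\nu).\tag{2}$$

The minimizer exists and is unique (Appx. B). It is the usual Wasserstein barycenter whenever the latter lies in $\mathcal D$. The lower bounds in Sect. 4.3 use only populations with this property, so our theorems also hold if it is imposed as an assumption.

## 4. Method

Sect. 4.1 states the problem and two obstructions. Sect. 4.2 constructs the corrected consensus, Sect. 4.3 gives its guarantees, and Sect. 4.4 discusses the number of graphs. Throughout, Assumption A.1 is in force. Constants may depend on the parameters in that assumption, including $d$, but never on $\chi$, $n$ or $N$.

### 4.1. Problem Formulation and Analysis

**Data generation.** A class is a distribution $\Pi$ over models. We draw $\theta_1,\dots,\theta_n$ independently from $\Pi$ and observe one $N$-node graph from each. For a known MPNN $\Theta$, the goal is to estimate the barycenter $b$ of the embedding laws. The minimax error is
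$$\mathcal E_{\rm mp}(n,N)=\sup_\Theta\ \inf_{\hat b}\ \sup_\Pi\ \mathbb E\,\mathcal W_2(\hat b,b).$$

In the *independent model*, each graph is replaced by $N$ i.i.d. points from its embedding law. We denote the corresponding error by $\mathcal E_{\rm ind}(n,N)$. This model is the special case of a constant graphon and a network that returns its input, so $\mathcal E_{\rm ind}\le\mathcal E_{\rm mp}$.

**Proposition 4.1** (two obstructions)**.** *In the independent model, the following hold.*

1. *Let every embedding law be uniform on a cube. For every $n\ge2$, any Euclidean Wasserstein barycenter $\hat b$ of the $n$ empirical measures satisfies $\mathbb E\,\mathcal W_2(\hat b,b)\ge cN^{-2/d}$.*
2. *There are two populations in $\mathcal D$ that give the same law to $N$-point samples, although a draw from the first is, with probability at least $1/2$, at distance at least $cN^{-(1+\alpha)/d}$ from the support of the second.*

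The proof is in Appx. E.3. By the first part, the bound of order $N^{-1/2}+n^{-1/2}$ for the empirical barycenter, used in Eq. (B.17) of Chu et al. (2023), cannot hold in general for $d\ge5$. By the second part, recovering the whole population is no remedy.

### 4.2. The Corrected Barycenter

Averaging over graphs removes variance but leaves bias. We therefore look for statistics with very small bias, and allow them to be large.

**Definition 4.2** (cost)**.** A *quantity* is a function $Q(\theta)$ with values in a separable Banach space. It has *cost* $K\ge1$ if $Q(\theta)=\mathbb E_\theta U$ for a statistic $U$ that reads the subgraph induced on at most $K$ nodes and satisfies $\|U\|\le e^K$.

In the independent model, a quantity of cost $K$ is a polynomial of degree at most $K$ in $\nu$.

**Theorem 4.3** (Jackson theorem for Brenier maps)**.** *For every $\rho\in\mathcal D$ and every integer $K\ge1$, there is a statistic $U_\rho(Y_1,\dots,Y_K)$ with $\|U_\rho\|_{L^2}\le e^K$ and*
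$$\sup_{\nu\in\mathcal D}\ \big\|\mathbb E_{\nu^{\otimes K}}U_\rho-\mathcal T(\rho,\nu)\big\|_{L^2}\le CK^{-(1+\alpha)}.$$

The proof is in Appx. C. It solves the Monge–Ampère equation by Newton steps at increasing frequencies $\lambda$. The expensive operation is to compose a density with the current map. An earlier correction of size $s$ and degree $K'$ contributes degree about $\lambda sK'$ to this composition. The corrections shrink faster than their degrees grow, so the total degree is $O(\lambda)$. There are about $\lambda^d$ Fourier modes, but they are only added together, and addition does not raise the degree.

Given such statistics and graphs $G_1,\dots,G_n$, we start from $b_1=1$ and iterate
$$b_{t+1}=\mathrm{proj}_{\mathcal D}\Big(b_t-\frac{2}{c_0(t+1)}\operatorname{div}U_{b_t}(G_t)\Big).\tag{3}$$
The projection is taken in the Sobolev norm $\dot H^{-1}$, and $c_0$ is the constant of Lemma B.1. The *corrected barycenter* is $\hat b=b_{n+1}$.

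### 4.3. Theoretical Analysis of the Corrected Barycenter

**Theorem 4.4** (limit of consensus)**.** *In every dimension $d\ge2$, for all $N\ge1$ and $n\ge e^N$,*
$$cN^{-(1+\alpha)}\le\mathcal E_{\rm ind}(n,N)\le CN^{-(1+\alpha)}.$$

The next result allows fewer graphs and correlated nodes. Define
$$\gamma=\frac{1+\alpha}{2\alpha+d},\qquad \mathsf e(\kappa)=(1+\alpha)\big(\kappa+(1-\kappa)\gamma\big).$$

**Theorem 4.5** (size against number of graphs)**.** *Fix $\kappa\in(0,1]$ and let $N\to\infty$ with $\min\{N,\log n\}=N^{\kappa+o(1)}$. Then*
$$\mathcal E_{\rm ind}(n,N)=N^{-\mathsf e(\kappa)+o(1)},\qquad \mathcal E_{\rm mp}(n,N)=N^{-\min\{\mathsf e(\kappa),\,(1+\kappa)/2\}+o(1)}.$$

We finally consider classification. Let $\mathcal Y$ be a fixed finite set of at least two classes, with given positive weights $p_j$, populations $\Pi_j$ and barycenters $b^j$. As in Algorithm 1 of Chu et al. (2023), the WBM layer outputs squared distances to the barycenters. Let the classifier and the loss together form functions $\ell(\cdot,j)$ that are bounded by $M_0$ and $M_0$-Lipschitz, with $M_0$ as in Assumption A.1. The risk in the large-graph limit is
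$$R_\infty=\sum_{j\in\mathcal Y}p_j\,\mathbb E_{\Pi_j}\,\ell\big((\mathcal W_2^2(b^k,\nu))_{k\in\mathcal Y},\,j\big).$$

**Theorem 4.6** (size generalization of an MPNN with a WBM layer)**.** *From $n\ge e^N$ graphs of $N$ nodes per class, one can compute a corrected empirical risk $\hat R$ with*
$$\mathbb E|\hat R-R_\infty|\le N^{-1+o(1)},$$
*uniformly over networks, losses and populations. Conversely, for every $N$ there are a network and a loss for which every estimator has worst-case error at least $c/N$, whatever the value of $n$.*

The upper bounds are proved in Appx. C and D, and the lower bounds in Appx. E.

**Remark 4.7.** Let $\mathcal H$ be a finite family of networks and classifiers. Taking medians over $O(\log(N|\mathcal H|))$ independent datasets gives the same accuracy simultaneously on $\mathcal H$, with probability $1-1/N$. Minimizing the resulting estimate therefore has excess large-graph risk $N^{-1+o(1)}$.

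### 4.4. Complexity Analysis

Since $\mathsf e(\kappa)\ge(1+\alpha)\kappa$, the MPNN exponent equals $(1+\kappa)/2$ in every dimension once $\kappa\ge1/(1+2\alpha)$.

When $d>2(1+\alpha+\alpha^2)$, the Monte Carlo rate $N^{-1/2+o(1)}$ for the barycenter takes $\exp(N^{\kappa_0+o(1)})$ graphs, where
$$\kappa_0=\frac{d-2(1+\alpha+\alpha^2)}{2(1+\alpha)(d+\alpha-1)}.$$
This number is both necessary and sufficient. For Lipschitz densities, $\kappa_0=(d-6)/(4d)$.

## 5. Conclusion and Discussion

A consensus over small graphs can remove both the latent and the embedding dimension from the exponent of size generalization. The empirical barycenter does not achieve this, while the corrected barycenter attains the optimal exponent for every $\kappa\in(0,1]$.

Our constants depend on $d$, and we make no claim of computational efficiency. We do not treat $\log n=N^{o(1)}$ or sparse graphs. We also do not know whether the exponent stays free of dimension for merely bounded densities, or for an unconstrained barycenter that is irregular.

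---

**Organization of the appendix.** Section A lists assumptions and notation. Section B reduces barycenter estimation to bias correction. Section C develops the Newton scheme. Section D treats fewer graphs and correlated nodes. Section E contains the lower bounds, and Section F states the known results that we use.

## A. Regularity Assumptions

**Assumption A.1.** The constants $d\ge2$, $\alpha>0$, $M>1$ and $M_0\ge10d$ are fixed.

1. Every model satisfies $|f|\le M_0$ and $\int\mathcal A(x,x')\,d\mu(x')\ge1/M_0$ for all $x$.
2. The depth and widths of the MPNN are at most $M_0$. So are the Lipschitz constants of $\Phi^{(l)},\Psi^{(l)}$ and the norms of their values at the origin.
3. Every embedding law belongs to $\mathcal D(M)$. For integer $\alpha$, the space $C^\alpha$ is understood as $C^{\alpha-1,1}$.

**Remark A.2** (Euclidean embeddings)**.** The theorems also hold on $[0,1/2]^d$, for laws whose normalized even periodic extension lies in $\mathcal D$. Indeed, averaging over the $2^d$ reflections preserves $\mathcal W_2$, and folding back is 1-Lipschitz. By uniqueness, symmetric laws have a symmetric barycenter. For the upper bounds, one averages the Fourier coefficients below over the reflections. For the lower bounds, one uses the same constructions with the uniform law on the cube as base measure.

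**Notation.** Let $\mathcal J=\nabla\Delta^{-1}$, with $\mathcal J1=0$, and let $\|\sigma\|_{-1}=\|\mathcal J\sigma\|_{L^2}$. Then $\mathsf P=\mathcal J\operatorname{div}$ is the orthogonal projection onto gradient fields. Gradient fields always have periodic potentials.

Let $V_\lambda$ be the space of trigonometric polynomials with frequencies $|\xi|\le\lambda$, with the uniform norm. Let $S_\lambda$ be the Fourier multiplier $\zeta(\xi/\lambda)$, where $\zeta$ is smooth and radial, equals 1 for $|\xi|\le1/2$ and vanishes for $|\xi|\ge1$. We write $\Lambda=\log N$, and $M'\ge M$ denotes a sufficiently large constant.

For a map $P$ with $P-\mathrm{id}$ periodic, put $P^*\nu=\nu(P)\det DP$. Piola's identity gives
$$(P+w)^*\nu-P^*\nu=\operatorname{div}(\bar Aw),\qquad \bar A=\int_0^1\nu(P+tw)\operatorname{adj}(DP+tDw)\,dt,\tag{A.1}$$
$$P^*(\operatorname{div}g)=\operatorname{div}\big(\operatorname{adj}(DP)\,g(P)\big).\tag{A.2}$$
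By approximation, these hold in distributions for $P,w,g\in C^1$ and continuous $\nu$.

## B. From Transport Maps to Barycenters

**Lemma B.1** (stability)**.** *Let $\rho,\rho',\nu,\nu'\in\mathcal D(M')$.*

*(a) Suppose $P-\mathrm{id}$ is a $C^1$ gradient field, $cI\preceq DP\preceq CI$, and $P^*\nu'-\rho'=\operatorname{div}F$. Then*
$$\|P-\mathrm{id}-\mathcal T(\rho,\nu)\|_{L^2}\le C\big(\|F\|_{L^2}+\|\nu-\nu'\|_{-1}+\|\rho-\rho'\|_{-1}\big).$$
*In particular, $\mathcal T$ is Lipschitz in both arguments, and $\mathcal W_2(\rho,\nu)\le C\|\rho-\nu\|_{-1}$.*

*(b) $\langle\mathcal T(\rho,\nu)-\mathcal T(\rho',\nu),\mathcal J(\rho-\rho')\rangle\ge c_0\|\rho-\rho'\|_{-1}^2$.*

*Proof.* (a) Let $w=P-\mathrm{id}-\mathcal T(\rho,\nu)$ and $g=\mathcal J(\nu-\nu')$. By (A.1) and (A.2),
$$\operatorname{div}(\bar Aw)=P^*\nu-\rho=\operatorname{div}\big(F+\operatorname{adj}(DP)g(P)+\mathcal J(\rho'-\rho)\big).$$
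By Lemma F.1, $\bar A$ is symmetric, bounded and uniformly positive. Test the equation against the potential of $w$, and use that $P$ is bi-Lipschitz. The last claims follow by taking $P$ optimal and noting that $\mathcal T(\nu,\nu)=0$.

(b) For $w=\mathcal T(\rho,\nu)-\mathcal T(\rho',\nu)$, Eq. (A.1) gives $\mathsf P\bar Aw=\mathcal J(\rho-\rho')$. The inner product therefore equals $\int\bar Aw\cdot w\ge c\|w\|_{L^2}^2\ge c_0\|\rho-\rho'\|_{-1}^2$. □

The set $\mathcal D$ is convex and compact, so (2) has a minimizer $b$. Put $\Gamma(\rho)=\mathbb E\,\mathcal T(\rho,\nu)$ and $\rho_t=b+t(\rho-b)$. Kantorovich duality at $\rho_t$ gives
$$0\le\tfrac12\mathbb E\mathcal W_2^2(\rho_t,\nu)-\tfrac12\mathbb E\mathcal W_2^2(b,\nu)\le t\,\langle\Gamma(\rho_t),\mathcal J(\rho-b)\rangle.$$
Divide by $t$, let $t\downarrow0$ and apply Lemma B.1. This yields
$$\langle\Gamma(\rho),\mathcal J(\rho-b)\rangle\ge c_0\|\rho-b\|_{-1}^2\qquad(\rho\in\mathcal D).\tag{B.1}$$
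Applying (B.1) with one minimizer as $b$ and another as $\rho$, and using the first-order condition at the latter, proves uniqueness.

**Lemma B.2** (consensus)**.** *Suppose that for each $\rho\in\mathcal D$ there is a statistic with $\|U_\rho\|_{L^2}\le V$ and $\|\mathbb E_\theta U_\rho-\mathcal T(\rho,\nu)\|_{L^2}\le\eta$ for all models. Then (3) gives $\mathbb E\,\mathcal W_2(\hat b,b)\le C(\eta+V/\sqrt n)$.*

*Proof.* To ensure measurability, we use in (3) the statistic of the nearest point in a finite $\eta$-net of $(\mathcal D,\|\cdot\|_{-1})$. The bias remains at most $C\eta$.

Let $a_t=\mathbb E\|b_t-b\|_{-1}^2$ and $\tau_t=2/(c_0(t+1))$. Projection is nonexpansive, so (B.1) and Young's inequality give
$$a_{t+1}\le(1-c_0\tau_t)a_t+C\tau_t\eta^2+\tau_t^2V^2.$$
Hence $t(t+1)a_{t+1}\le(t-1)ta_t+Ct\eta^2+CV^2$. Sum over $t$ and apply Lemma B.1(a). □

## C. A Newton Scheme of Low Cost

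We also use cost relative to nodes that are held fixed. A statistic may read those nodes for free, and its expectation is taken over the other, *fresh*, nodes. A quantity is *observable* if it needs no fresh nodes. Three rules follow from the definition.

- A sum of $m$ quantities of cost $K$ has cost $K+\log m$.
- A multilinear map of norm at most $e^{K'}$, with $K'\ge0$, applied to quantities of costs $K_j$, has cost $K'+\sum_jK_j$. To see this, evaluate the statistics on disjoint sets of fresh nodes.
- Integrating a fixed node against $\mu$ adds 1 to the cost.

The bounds on statistics always hold surely, even where an approximation is claimed only for certain models or nodes.

**Lemma C.1** (oscillating factors)**.** *Let $z_1,\dots,z_m$ be real vectors or continuous vector fields, with $|z_j|\le s_j$ and costs $K_j\ge\log(2+1/s_j)$. Let $y$ be real and observable, $|\xi|\le\lambda$ and $0<\tau<1/2$. Then $\exp(i\xi\cdot(y+\sum_jz_j))$ is within $\tau$ of a quantity of cost*
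$$C\sum_jK_j\big(\lambda s_j+\log(m/\tau)\big).$$

*Proof.* Replace $e^{i\xi\cdot z_j}$ by its Taylor polynomial of degree $p_j=\lceil e^2\lambda s_j+\log(3m/\tau)\rceil$. The error is at most $e^{-p_j}\le\tau/(3m)$. The exact factors have modulus one, so the product has error at most $\tau$. The $j$-th statistic reads at most $p_jK_j$ nodes and is bounded by
$$\sum_{k\le p_j}\frac{(\lambda e^{K_j})^k}{k!}\le e^{\lambda s_j+2p_jK_j}.\qquad\square$$

### C.1. The iteration

Fix $0<\beta<\min\{\alpha,1\}/4$ so small that $\alpha-\beta\notin\mathbb N$ and $(1+\beta)(2+\alpha+6\beta)\le2+2\alpha$. Constants may depend on $\beta$. Given $\lambda_0$, put
$$\lambda_i=\lambda_{i-1}^{1+\beta},\qquad\varepsilon_i=\lambda_i^{-1-\alpha},\qquad s_i=\lambda_i^{3\beta}\varepsilon_{i-1}\ \ (i\ge1),\qquad a=2\alpha+2d+7.$$
The choice of $\beta$ implies, for $i\ge1$,
$$\lambda_is_i^2\le\varepsilon_i,\qquad\lambda_is_i\le\lambda_i^{-\alpha/2}.\tag{C.1}$$

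**Proposition C.2** (Newton scheme)**.** *There are constants $\lambda_*$ and $C_1\ge1$ with the following property. Let $\lambda_0\ge\lambda_*$ and $I\ge1$. Fix $\rho\in\mathcal D$ and put $\rho_i=S_{\lambda_i}\rho$. Suppose that the following hold on a family of models.*

*(i) For $0\le i\le I$ there is $\nu_i\in\mathcal D(M')\cap V_{\lambda_i}$ with $\|\mathcal J(\nu_i-\nu)\|_\infty\le M'\varepsilon_i\log\lambda_i$. It is within $\lambda_i^{-2a-2}$ of a $V_{\lambda_i}$-valued quantity of cost $B_i$.*

*(ii) The field $S_{\lambda_0}\mathcal T(\rho_0,\nu_0)$ is uniformly within $\varepsilon_0$ of a $V_{\lambda_0}$-valued gradient field $z_*+z_0$, in which one summand is zero. Here $z_*$ is observable, $z_0$ has cost $K_0\ge B_0+(2+\alpha)\log\lambda_0$, and $\|z_0\|_\infty\le s_0$ with $s_0\ge\varepsilon_0$.*

*Define*
$$K_i=C_1\Big(B_i+\lambda_i\sum_{j<i}K_js_j+K_{i-1}\log^3\lambda_i\Big).\tag{C.2}$$
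*Then, on this family, $\mathcal T(\rho,\nu)$ is within $C(\varepsilon_I+\|\nu-\nu_I\|_{-1})$ in $L^2$ of a quantity of cost $CK_I$.*

*Proof.* Let $T_0=\mathrm{id}+\mathcal T(\rho_0,\nu_0)$ and $P_0=\mathrm{id}+z_*+z_0$. Lemma F.1 with $s=\alpha-\beta$ and Lemma F.3 give
$$\|P_0-T_0\|_{C^\beta}\le C\lambda_0^{2\beta}\varepsilon_0,\qquad\|P_0-T_0\|_{C^{1+\beta}}\le C\lambda_0^{-\alpha/2}.$$
By (A.1), $P_0^*\nu_0-\rho_0=\operatorname{div}F_0$ with $\|F_0\|_{C^\beta}\le C\lambda_0^{2\beta}\varepsilon_0$.

For $i\ge1$, we construct $P_i=P_{i-1}+z_i$, where $z_i$ is a $V_{\lambda_{i+1}}$-valued gradient field of cost $K_i$, such that
$$\|z_i\|_\infty\le s_i,\qquad\|z_i\|_{C^{1+\beta}}\le C\lambda_is_i,\qquad P_i^*\nu_i-\rho_i=\operatorname{div}F_i,\qquad\|F_i\|_{C^\beta}\le\varepsilon_i.\tag{C.3}$$
By (C.1), for large $\lambda_*$ all the $P_i$ stay in a fixed small $C^{1+\beta}$ neighborhood of $T_0$. Their derivatives are thus uniformly positive and bounded in $C^\beta$. Consequently the constants below do not depend on $i$ or $\lambda_0$.

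Write $P=P_{i-1}$, $\lambda=\lambda_i$ and $s=s_i$. We repeatedly use that $\|(\partial^kp)(P)\|_{C^\beta}\le C\lambda^{|k|+\beta}\|p\|_\infty$ for $p\in V_\lambda$.

**The linear equation.** Put $\mathcal R=P^*\nu_i-\rho_i$ and $g=\mathcal J(\nu_i-\nu_{i-1})$. By (A.2),
$$\mathcal R=\operatorname{div}F,\qquad F=F_{i-1}+\operatorname{adj}(DP)g(P)-\mathcal J(\rho_i-\rho_{i-1}),$$
and $\|F\|_{C^\beta}\le C\lambda^{2\beta}\varepsilon_{i-1}=C\lambda^{-\beta}s$. Let $w$ be the gradient field solving
$$\operatorname{div}(Aw)=-\mathcal R,\qquad A=\nu_{i-1}(P)\operatorname{adj}(DP).$$
The matrix $A$ uses the previous density, which will keep its inversion cheap. Lemma F.2 gives $\|w\|_{C^\beta}\le C\lambda^{-\beta}s$.

Since $P-\mathrm{id}\in V_\lambda$ and $DP$ is bounded, the chain rule gives $\|A\|_{C^k}+\|\mathcal R\|_{C^k}\le C_k\lambda^k$ for every $k$. Differentiating the equation and applying the energy estimate inductively gives $\|w\|_{H^k}\le C_k\lambda^k$. As $\lambda_{i+1}=\lambda^{1+\beta}$, a large choice of $k$ yields
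$$\|w-S_{\lambda_{i+1}}w\|_{C^2}\le C\lambda^{-a}.$$

**The new residual.** Let $\hat w$ be any real gradient field with $\|\hat w-w\|_{L^2}\le\lambda^{-a}$, and set $z_i=S_{\lambda_{i+1}}\hat w$. Then
$$\|z_i-w\|_{C^2}\le C\lambda_{i+1}^{d+2}\lambda^{-a}\le\varepsilon_i^2.$$
Hence $\|z_i\|_{C^\beta}\le C\lambda^{-\beta}s$, and Bernstein's inequality gives $\|z_i\|_{C^{1+\beta}}\le C\lambda s$.

Apply (A.1) to $\nu_i$, $P$ and $z_i$. It shows that we may take
$$F_i=(\bar A-A)z_i+A(z_i-w).$$
Moreover,
$$\|\bar A-A\|_{C^\beta}\le C\big(\|Dz_i\|_{C^\beta}+\lambda^{1+\beta}\|z_i\|_{C^\beta}+\lambda^{1+\beta}\|g\|_\infty\big)\le C\lambda s.$$
By (C.1), $\|F_i\|_{C^\beta}\le C\lambda^{1-\beta}s^2+C\varepsilon_i^2\le\varepsilon_i$ for large $\lambda_*$. This proves (C.3).

**The cost.** It remains to construct $\hat w$. Let $\Sigma=\sum_{j<i}K_js_j$, and note that $i\le C\log\lambda$.

For $k\in\{i-1,i\}$, expand the approximation of $\nu_k$ from (i) in its Fourier series. Apply Lemma C.1 to each $e^{2\pi i\xi\cdot P}$ with accuracy $\lambda^{-a-1-d}$, sum, and take real parts. This approximates $\nu_k(P)$ to within $C\lambda^{-a-1}$ at cost
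$$C\big(B_k+\lambda_k\Sigma+K_{i-1}\log^2\lambda\big).$$
By Bernstein's inequality, $DP$, its determinant and its adjugate have cost $CK_{i-1}$. We obtain $\hat{\mathcal R}$ and a symmetric $\hat A$ with uniform errors $C\lambda^{-a-1}$. Their costs are as displayed, with $k=i$ and $k=i-1$ respectively.

Choose a constant $\omega>0$ such that $\|I-\omega A\|_\infty\le1-c$. Then, in $L^2$,
$$w=-\omega\sum_{m\ge0}\big(\mathsf P(I-\omega A)\big)^m\mathcal J\mathcal R.$$
Define $\hat w$ by substituting $\hat A$ and $\hat{\mathcal R}$ and keeping $C\log\lambda$ terms. Its error is at most $C\lambda^{-a-1}\le\lambda^{-a}$.

Each term contains $\hat{\mathcal R}$ once and $\hat A$ at most $C\log\lambda$ times. Smoothing from $L^2$ to $V_{\lambda_{i+1}}$ adds $C\log\lambda$ to the cost. Since $\lambda_{i-1}\log\lambda\le C\lambda$ and $B_{i-1}\le K_{i-1}$, the cost of $z_i$ is at most (C.2) for a suitable $C_1$.

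Finally, apply Lemma B.1(a) to $P_I$, using $\|\rho-\rho_I\|_{-1}\le C\varepsilon_I$. □

### C.2. Proof of Theorem 4.3 and the upper bound in Theorem 4.4

Take $\nu_i=S_{\lambda_i}\nu=\mathbb E\,S_{\lambda_i}\delta_Y$. Then (i) holds with $B_i=C\log\lambda_i$. Enlarge $\lambda_*$ so that, whenever $\lambda_0\ge\lambda_*$ and $i\ge1$,
$$B_i\le\lambda_i,\qquad4C_1\lambda_{i-1}\log^3\lambda_i\le\lambda_i,\qquad4C_1\sum_{j\ge1}\lambda_j^{-\alpha/2}\le1.\tag{C.4}$$
Given $\lambda\ge\lambda_*^{1+\beta}$, choose $I\ge1$ and $\lambda_0\in[\lambda_*,\lambda_*^{1+\beta})$ with $\lambda_I=\lambda$.

The map $\mathcal T$ is continuous from the compact finite-dimensional set $(\mathcal D(M')\cap V_{\lambda_*^2})^2$ to the gradient fields in $L^2$. By Weierstrass's theorem, it has a polynomial approximation of any fixed accuracy. Applying $S_{\lambda_0}$ to such a polynomial gives (ii) with $z_*=0$. The constants $K_0$ and $s_0$ are independent of $\lambda$ and $\rho$.

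Let $E=K_0(1+s_0)$. We claim that
$$K_i\le4C_1E\lambda_i,\qquad\sum_{j\le i}K_js_j\le2E.$$
Both bounds hold for $i=0$. If they hold up to $i-1$, then (C.2) and (C.4) give $K_i\le C_1(\lambda_i+2E\lambda_i+E\lambda_i)$. By (C.1) and (C.4), the sum is at most $E+4C_1E\sum_{j\ge1}\lambda_j^{-\alpha/2}\le2E$. This proves the claim.

We have obtained error $C\lambda^{-1-\alpha}$ at cost $C\lambda$. Taking $\lambda=cK$ proves Theorem 4.3. For bounded $K$, the zero statistic suffices.

For Theorem 4.4, we may assume $N\ge4$. Apply Lemma B.2 with $K=\lfloor N/4\rfloor$. Then $V/\sqrt n\le e^{-N/4}$. □

## D. Fewer Graphs and Correlated Nodes

Fix $\kappa\in(0,1)$, take $N$ large, and put
$$H=N^\kappa,\qquad\lambda_0=(N/H)^{1/(2\alpha+d)},\qquad R=\varepsilon_0=(H/N)^\gamma,\qquad r=(H/N)^{1/2}.$$
Since $d\ge2$, we have $r\le R$. We will start the Newton scheme from a pilot estimate and keep its cost $o(H)$.

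### D.1. Two approximation lemmas

**Lemma D.1** (smoothing)**.** *Let $\nu\in\mathcal D$ and $\mathcal W_\infty(\nu',\nu)\le C\lambda^{-1-\alpha}$, with $\lambda$ large. Then*
$$S_\lambda\nu'\in\mathcal D(M'),\qquad\|\mathcal J(S_\lambda\nu'-\nu)\|_\infty\le M'\lambda^{-1-\alpha}\log\lambda.$$
*For $\lambda=\lambda_0$, the same holds with probability at least $1-e^{-H}$ when $\nu'$ is replaced by the empirical measure of at least $N/4$ independent points from $\nu'$.*

*Proof.* The kernel envelopes in Lemma F.3 change by a bounded factor under shifts of length $1/\lambda$. Couple $\nu'$ with $\nu$ and use $\nu\le M$. The mean value theorem gives
$$\|S_\lambda(\nu'-\nu)\|_\infty\le C\lambda^{-\alpha},\qquad\|\mathcal JS_\lambda(\nu'-\nu)\|_\infty\le C\lambda^{-1-\alpha}\log\lambda.\tag{D.1}$$
An element of $V_\lambda$ of size $C\lambda^{-\alpha}$ has bounded $C^\alpha$ norm. The first claim now follows from Lemma F.3.

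Under $\nu'$, the two kernels have second moments at most $C\lambda^d$ and $C\lambda^{d-2}\log\lambda$. Their suprema are at most $C\lambda^d$ and $C\lambda^{d-1}$. For $\lambda=\lambda_0$ we have $\lambda^dH/N=\lambda^{-2\alpha}$. Bernstein's concentration inequality therefore gives the bounds (D.1) for the sampling error at any one point, with probability $1-Ce^{-2H}$. A grid of $C\lambda^d$ points controls the uniform norm on $V_\lambda$, and a union bound finishes the proof. □

Let $N^{-C}\le\eta\le r'\le1$ and $B\ge\Lambda$. We call a bounded real vector quantity $Q$ *$B$-tame on $[\eta,r']$* if it has the following two properties.

- There is a bounded observable $\tilde Q$ with $|\tilde Q-Q|\le Cr'$.
- For each $\varepsilon\in[\eta,r']$ there is a real $Q_\varepsilon$ of cost $Br'/\varepsilon$ with $|Q_\varepsilon-Q|\le C\varepsilon$.

**Lemma D.2** (Lipschitz functions)**.** *Let $Q$ be $B$-tame and fix $a'>0$. For $|\xi|\le C/\varepsilon$, the quantity $e^{i\xi\cdot Q_\varepsilon}$ is within $N^{-a'}$ of a quantity of cost $C\Lambda^2Br'/\varepsilon$. If $\phi$ is Lipschitz on bounded sets, then $\phi(Q)$ is $C\Lambda^2B$-tame.*

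*Proof.* Telescope $Q_\varepsilon-\tilde Q$ through the approximations $Q_{2^j\varepsilon}$ with $2^j\varepsilon\le r'$. There are $O(\Lambda)$ increments. The $j$-th has size $C2^j\varepsilon$ and cost $CBr'/(2^j\varepsilon)$. Lemma C.1 gives the first claim.

Next, extend $\phi$ from a large cube to a periodic Lipschitz function. It is within $C\varepsilon$ of a trigonometric polynomial with at most $N^C$ bounded coefficients and frequencies at most $C/\varepsilon$. Apply the first claim to each term and take real parts. The observable approximation is $\phi(\tilde Q)$. □

### D.2. Upper bounds in Theorem 4.5

We give the proof for MPNNs. For the independent model, omit the anchors, take the pilot directly from $\nu$, set $\nu_i=S_{\lambda_i}\nu$ for $i\ge1$, and delete all terms containing $r$.

Let $I$ be the largest index with
$$\lambda_I\le N^{-(5+\alpha)\beta}\min\big\{H/R,\ (H/r)^{1/(1+\alpha)}\big\}.\tag{D.2}$$
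For small $\beta$, we have $1\le I\le C$ and $\lambda_I\le N$.

**Anchors.** Hold $\lceil N/4\rceil$ nodes fixed and call them anchors. Let $q_l(x,x')$ be the vector formed by the two integrands in (1). Let $\chi_0$ be the set of $x$ for which, at every layer, the anchor average of $q_l(x,\cdot)$ is within $r$ of its integral.

By Hoeffding's inequality, a given $x$ lies outside $\chi_0$ with probability at most $Ce^{-cH}$. The same holds for an anchor, since its own term contributes only $O(1/N)$. Markov's inequality and a union bound show that, with probability $1-e^{-cH}$,
$$\text{all anchors lie in }\chi_0,\qquad\mu(\chi\setminus\chi_0)\le e^{-cH}.\tag{D.3}$$
We work on this event.

Define $\tilde f^{(l)}$ by running (1) with anchor averages in place of integrals, and with denominators truncated below at $1/M_0$. The value $\tilde f^{(l)}(x)$ is observable from the node $x$ and the anchors. By induction on $l$, it is within $Cr$ of $f^{(l)}(x)$ on $\chi_0$. The same holds for the intermediate averages.

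**Embeddings.** Suppose $\varepsilon_I<r$. We claim that $f^{(l)}(x)$ is $\Lambda^C$-tame on $[\varepsilon_I,r]$, with errors measured for $x\in\chi_0$.

Signals and edge weights of fixed nodes are observable. Each layer applies a locally Lipschitz function to $(f^{(l-1)}(x),f^{(l-1)}(x'),\mathcal A(x,x'))$, integrates over $x'$, and applies another locally Lipschitz function. Lemma D.2 handles the first and last operations.

Integration adds 1 to the cost, and the anchor average supplies the observable approximation. By (D.2), all costs are at most $\Lambda^Cr/\varepsilon_I=o(H)$. The set $\chi\setminus\chi_0$ therefore contributes at most $e^{-cH+o(H)}$ to the error. This proves the claim.

For $i\ge1$, let $f_i$ be the approximation of $f^{(L)}$ at accuracy $\varepsilon_i$. If $\varepsilon_i\ge r$, take $f_i=\tilde f^{(L)}$. Let $\nu_i'$ be the image of $\mu$ under the map that equals $f_i$ on $\chi_0$ and $f^{(L)}$ elsewhere. Put $\nu_i=S_{\lambda_i}\nu_i'$.

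Then $\mathcal W_\infty(\nu_i',\nu)\le C\varepsilon_i$, so Lemma D.1 applies. We approximate the Fourier coefficients of $\nu_i'$ by the first part of Lemma D.2 and one integration. When $f_i=\tilde f^{(L)}$, the integration alone suffices. The exceptional set again contributes $e^{-cH+o(H)}$. Thus hypothesis (i) of Proposition C.2 holds for $i\ge1$, with
$$B_i=\Lambda^C(1+r\lambda_i^{1+\alpha}).$$

**Pilot.** Hold another $\lceil N/4\rceil$ nodes fixed. Let $\nu_0$ be $S_{\lambda_0}$ applied to the empirical measure of their embeddings $\tilde f^{(L)}$.

With probability $1-Ne^{-cH}$, all these nodes lie in $\chi_0$. Their embeddings then coincide with an i.i.d. sample from a law within $Cr\le C\varepsilon_0$ of $\nu$ in $\mathcal W_\infty$. Lemma D.1 gives (i) for $i=0$ with probability $1-e^{-cH}$.

Since $\nu_0$ is observable, (ii) holds with
$$z_*=S_{\lambda_0}\mathcal T(\rho_0,\nu_0),\qquad z_0=0,\qquad s_0=R,\qquad K_0=C\Lambda.$$
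If $\nu_0\notin\mathcal D(M')$, our statistic returns zero.

**Cost and bias.** Put $R'=RN^{(4+\alpha)\beta}$. For $0\le j\le I$,
$$s_j\le R',\qquad\lambda_js_j\le1,\qquad r\lambda_j^{1+\alpha}s_j\le R'.$$
Because $I$ is bounded, induction in (C.2) gives
$$K_i\le\Lambda^C\big(1+R'\lambda_i+r\lambda_i^{1+\alpha}\big),\qquad\sum_{j\le i}K_js_j\le\Lambda^CR'.$$
By (D.2), $K_I=o(H)$. In particular, enough fresh nodes remain.

The resulting statistic is surely bounded by $e^{o(H)}$. Failure of the anchor or pilot event thus adds only $e^{-cH+o(H)}$ to its bias. By the maximality of $I$, the total bias is at most
$$C\Lambda\varepsilon_I\le CN^{C_\alpha\beta}\max\big\{(R/H)^{1+\alpha},\,r/H\big\}=CN^{C_\alpha\beta-\min\{\mathsf e(\kappa),(1+\kappa)/2\}},\tag{D.4}$$
where $C_\alpha$ depends only on $\alpha$.

For $n\ge e^H$, Lemma B.2 gives the same bound for the barycenter. To obtain Theorem 4.5, including $\kappa=1$, apply this result with an exponent slightly below $\kappa$ and with $\beta$ arbitrarily small. □

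### D.3. Upper bound in Theorem 4.6

Fix a small $\delta>0$ and templates $\rho^k\in\mathcal D$. Apply (D.4), with $\kappa$ close to 1, to subgraphs of each size. For every $\varepsilon\in(0,1]$, it shows that $\mathcal T(\rho^k,\nu)$ is within $\varepsilon$ of a quantity of cost $C\varepsilon^{-1-\delta}$. This cost includes the anchor and pilot nodes.

Now $\mathcal W_2^2(\rho^k,\nu)=\int|\mathcal T(\rho^k,\nu)|^2\rho^k$ is a bounded quadratic form in $\mathcal T$. The vector of squared distances is therefore $CN^\delta$-tame on $[1/N,1]$, with observable approximation zero. By Lemma D.2, the loss is within $CN^{-1+2\delta}$ of a quantity of cost $N/4$.

Estimate the barycenters from half of the graphs, and use the estimates as templates. Average the corrected loss over the other half, with weights $p_j$. The sampling error is at most $Ce^{N/4}/\sqrt n$. Replacing $b^k$ by $\hat b^k$ changes the loss by at most $C\sum_k\mathcal W_2(\hat b^k,b^k)$, whose expectation is $N^{-1+o(1)}$ by Sect. D.2. Since $\delta$ is arbitrary, the bound follows. □

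## E. Lower Bounds

**Lemma E.1** (finite differences)**.** *Let $p_t=p_0+tg$ be probability densities with respect to a probability measure. Suppose that $p_t\ge1/2$ for $|t|\le K\tau/2$ and that $2\tau^2KN\|g\|_{L^2}^2\le1$. Then*
$$\Big\|\sum_{j=0}^K(-1)^j\binom Kj2^{-K}p_{\tau(j-K/2)}^{\otimes N}\Big\|_{L^1}\le2^{-K}.$$
*The sum vanishes if $K>N$.*

*Proof.* The product $p_t^{\otimes N}$ has degree at most $N$ in $t$, which gives the last claim. For $K\le N$,
$$\partial_t^Kp_t^{\otimes N}=K!\,p_t^{\otimes N}\sum_{|S|=K}\prod_{i\in S}\frac{g(y_i)}{p_t(y_i)}.$$
The summands are orthogonal under $p_t^{\otimes N}$. The $L^1$ norm is therefore at most
$$K!\binom NK^{1/2}(2\|g\|_{L^2}^2)^{K/2}\le(2KN\|g\|_{L^2}^2)^{K/2}.$$
A $K$-th difference with step $\tau$ is $\tau^K$ times an average of $K$-th derivatives. □

We use two choices of an even integer $K$. The first is the smallest one exceeding $N$, and it works for every $n$. For Theorem 4.5, we take the smallest one exceeding $\min\{N,2\log_2(nN)\}$, so that $K=N^{\kappa+o(1)}$.

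Below, $k$ denotes a $\mathrm{Bin}(K,1/2)$ variable minus $K/2$. We use Le Cam's bound: if two data laws are within $1/2$ in total variation, every estimator has expected error at least a quarter of the distance between their targets under one of them.

### E.1. Independent embeddings

The construction hides a fine ripple of the barycenter behind random local shifts.

**Construction.** Let $m=\lceil(N/K)^{1/(2\alpha+d)}\rceil$ and $h=1/(5m)$. Place $m^d$ disjoint balls of radius $h$ on a regular grid in $[0,1/2]^d$. In a ball with center $x_0$, use the volume coordinate $v(x)=(|x-x_0|/h)^d$.

Fix a smooth $\psi$ supported in $(1/8,7/8)$ and equal to 1 on $[1/4,3/4]$. For a small constant $c_1$ and $\sigma=\pm1$, put
$$\tau=c_1h^\alpha/K,\qquad\epsilon=c_1h^\alpha\tau^{1+\alpha},\qquad G_{t,\sigma}(v)=v-t\psi(v)+\sigma\epsilon\,\psi(v)\sin(\pi v/\tau).$$
For $\omega=\pm1$, define $\Pi_\omega$ as follows. Draw $k$ independently in each ball, and give that ball the density $G_{t,\sigma}'(v(x))$ with $t=\tau k$ and $\sigma=\omega(-1)^k$. Outside the balls, the density is 1.

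**Regularity and barycenters.** For $|t|\le K\tau/2$, we have $\|G_{t,\sigma}-\mathrm{id}\|_{C^{1+\alpha}}\le Cc_1h^\alpha$. Consider the map that acts radially in each ball by $v\mapsto G_{t,\sigma}(v)$. By scaling, it is within $Cc_1$ of the identity in $C^{1+\alpha}$.

The same is true of its inverse $T$, of the mean $\bar T_\omega=\mathbb E_{\Pi_\omega}T$, and of $\bar T_\omega^{-1}$. For small $c_1$, both $\nu=T_\#\mathrm{Leb}$ and $b_\omega=(\bar T_\omega)_\#\mathrm{Leb}$ therefore belong to $\mathcal D$.

Compositions of these increasing radial maps are optimal by Lemma F.1. The optimal maps $T\circ\bar T_\omega^{-1}$ from $b_\omega$ to $\nu$ average to the identity, so their Kantorovich potentials average to a constant. By duality, $b_\omega$ is the unconstrained barycenter of $\Pi_\omega$.

**Separation.** Let $\varphi_\omega(v)=v+\omega\epsilon\sin(\pi v/\tau)$. On $[1/4,3/4]$, our choice of $\sigma$ gives $G_{t,\sigma}(v)=\varphi_\omega(v-t)$. Thus $\bar T_\omega$ sends a point of volume coordinate $p\in[3/8,5/8]$ to the radius
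$$h\,\mathbb E\big(t+\varphi_\omega^{-1}(p)\big)^{1/d}.$$
The function $v\mapsto\mathbb E(t+v)^{1/d}$ has derivative at least $1/d$ in this range. Also,
$$\varphi_\omega^{-1}(p)=p-\omega\epsilon\sin(\pi p/\tau)+O(\epsilon^2/\tau).$$
The balls have total volume at least $c$. Consequently
$$\mathcal W_2(b_+,b_-)=\|\bar T_+-\bar T_-\|_{L^2}\ge ch\epsilon\ge c\Big(\frac1K\Big(\frac KN\Big)^\gamma\Big)^{1+\alpha}.\tag{E.1}$$

**Indistinguishability.** Change $\omega$ in one ball at a time, conditioning on the parameters of the other balls. The change in the law of $N$ points is a difference of two sums as in Lemma E.1, one for each value of $\sigma$. Here $g=-\psi'(v(x))$ on that ball, so
$$2\tau^2KN\|g\|_{L^2}^2\le Cc_1^2h^{2\alpha+d}N/K\le1.$$
The laws of the full data are therefore within $nm^d2^{-K}$ in total variation. They coincide if $K>N$. Otherwise this bound is at most $1/2$ for large $N$.

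Eq. (E.1) now gives the lower bound in Theorem 4.4 and the exponent $\mathsf e(\kappa)$ in Theorem 4.5. □

### E.2. Correlated embeddings and the risk

Let $u(y)=c_1\cos(2\pi y_1)$ and $\varrho_t=(\mathrm{id}+t\nabla u)_\#\mathrm{Leb}$. For small $c_1$ and $|t|\le1$, these laws lie in $\mathcal D$. The map $(\mathrm{id}+t\nabla u)\circ(\mathrm{id}+s\nabla u)^{-1}$ acts increasingly on the first coordinate and has displacement of mean zero. It is thus optimal, and
$$\mathcal W_2(\varrho_s,\varrho_t)=|s-t|\,\|\nabla u\|_{L^2}.$$

Put $\tau=1/(4\sqrt{KN})$ and $\mathcal A\equiv1$. Each node carries a uniform point $y\in[0,1)^d$ and an independent bit with mean $1/2+\tau k$, where $k$ is drawn once per graph. The network averages the bits to obtain $\bar e$, and outputs
$$y+\tau\cos\big(\pi(\bar e-1/2)/\tau\big)\nabla u(y).$$
It satisfies Assumption A.1.

Let $\Pi_+$ and $\Pi_-$ condition $k$ to be even and odd, respectively. Their embedding laws are the deterministic laws $\varrho_\tau$ and $\varrho_{-\tau}$. By Lemma E.1 applied to the bits, the data laws are within $n2^{-K}$ in total variation, and they coincide if $K>N$. Hence $\mathcal E_{\rm mp}\ge c/\sqrt{KN}$. Together with Sect. E.1, this completes Theorem 4.5.

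For Theorem 4.6, take $K>N$ and let class 1 have population $\Pi_\pm$. In the other classes, let $y\sim\varrho_1$ and let the bit have mean $(1+\tau)/2$, so that $b^2=\varrho_1$. Let the loss be the squared distance to $b^2$, truncated at 1, on class 1, and zero otherwise. The two risks are $p_1(1\mp\tau)^2\|\nabla u\|_{L^2}^2$. They differ by at least $c/N$, while the data laws coincide. □

### E.3. Proof of Proposition 4.1

(1) Given the data, glue optimal couplings to obtain $Z\sim\hat b$ and $Y_j\sim\hat\nu_j$. Optimality of $\hat b$ forces $Z=n^{-1}\sum_jY_j$. Therefore
$$\frac1n\sum_j\int|x|^2d\hat\nu_j-\int|x|^2d\hat b=\frac1n\sum_j\mathcal W_2^2(\hat b,\hat\nu_j).$$
The expectation of the left side is at most $C\,\mathbb E\mathcal W_2(\hat b,b)$. By the triangle inequality and convexity, that of the right side is at least
$$\tfrac14\mathbb E\mathcal W_2^2(\hat\nu_1,\hat\nu_2)\ge\tfrac14\mathbb E\mathcal W_2^2(\hat\nu_1,b)\ge cN^{-2/d}.$$
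The last step holds because $N$ balls of radius $cN^{-1/d}$ cover at most half of the cube.

(2) Divide the torus into $Q=m^d$ cells, with $Q\asymp N$ and $Q/N$ at least a large constant. Let $\phi_j$ be rescaled copies, one in each cell, of a smooth bump of mean zero. For $\omega\in\{\pm1\}^Q$, put $\nu_\omega=1+c_1m^{-\alpha}\sum_j\omega_j\phi_j\in\mathcal D$.

The law of $N$ points depends only on the moments of $\omega$ of order at most $N$. By Carathéodory's theorem, the uniform distribution shares these moments with a distribution having at most $(eQ/N)^N\le e^{Q/16}$ atoms.

By Hoeffding's inequality, with probability at least $1-e^{-Q/16}$ a uniform $\omega$ differs from every atom $\omega'$ in at least $Q/4$ places. Testing against the Lipschitz function $m^{-1}\sum_j(\omega_j-\omega_j')\phi_j$ then gives $\mathcal W_2(\nu_\omega,\nu_{\omega'})\ge cm^{-1-\alpha}$. □

## F. Third-party Lemmas

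**Lemma F.1** (periodic transport; Cordero-Erausquin (1999), and Prop. 4 and Thm. 5 in Manole et al. (2022))**.** *Let $\rho,\nu\in\mathcal D(M')$, and let $s\in(0,\alpha]$ be noninteger. The optimal map is $T=\mathrm{id}+\nabla u$, where $-u$ is a periodic Kantorovich potential for half the squared distance. It satisfies*
$$T^*\nu=\rho,\qquad\|\nabla u\|_{C^{1+s}}\le C,\qquad DT\succeq cI,\qquad\mathcal W_2^2(\rho,\nu)=\int|\nabla u|^2\rho.$$
*The constants depend only on $d,\alpha,s,M'$. Conversely, if $u\in C^2$ is periodic and $I+D^2u\succ0$, then $\mathrm{id}+\nabla u$ is optimal between any density and its image.*

**Lemma F.2** (Schauder estimate; Thms. 8.24 and 8.32 in Gilbarg & Trudinger (2001), with the energy estimate)**.** *Let $0<\beta<1$. Let $A$ be smooth and symmetric on $\mathbb T^d$, with $A\succeq cI$ and $\|A\|_{C^\beta}\le C$. If a smooth gradient field $w$ solves $\operatorname{div}(Aw)=\operatorname{div}F$, then $\|w\|_{C^\beta}\le C'\|F\|_{C^\beta}$. The constant $C'$ depends only on $c,C,d,\beta$.*

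**Lemma F.3** (classical Bernstein, Jackson and kernel estimates)**.** *Let $\lambda\ge2$, $p\in V_\lambda$ and $0\le s\le t$. Then*
$$\|p\|_{C^t}\le C\lambda^{t-s}\|p\|_{C^s},\qquad\|p\|_\infty\le C\lambda^{d/2}\|p\|_{L^2}.$$
*For $g\in C^t$,*
$$\|g-S_\lambda g\|_{C^s}\le C\lambda^{s-t}\|g\|_{C^t},\qquad\|\mathcal J(g-S_\lambda g)\|_\infty\le C\lambda^{-1-t}\|g\|_{C^t}.$$
*For $m\in\{0,1\}$, the kernels $k_\lambda$ of $S_\lambda$ and $j_\lambda$ of $\mathcal JS_\lambda$ satisfy*
$$|\nabla^mk_\lambda(x)|\le C\lambda^{d+m}(1+\lambda|x|)^{-d-1},\qquad|\nabla^mj_\lambda(x)|\le C(|x|+1/\lambda)^{1-d-m}.$$
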